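# A Comparison Theorem for the Majorized ADMM with Indefinite and Semidefinite Proximal Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Sun and Toh observed that indefinite proximal terms can save the majorized alternating direction method of multipliers (ADMM) about half of its iterations. We ask how large the saving can be on an individual problem. To every parameter choice covered by their unconditional convergence theorem we attach an explicit semi-proximal twin. We prove that, on every convex problem with a KKT point, the twin needs at most a constant times as many iterations to halve the error. The constant is independent of the data, the dimension and the proximal operators, and no error bound is assumed. The same argument shows that changing the penalty parameter of the classical ADMM by a factor $b$ changes its halving time by a factor $O(b)$. For the linearized method on quadratic programs we obtain the sharp bound: the mean iteration count, divided by the proximal weight, is a shifted Stieltjes function of that weight. Halving the weight therefore gains at most a factor of two.

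**Keywords.** ADMM, indefinite proximal terms, majorization, comparison theorem, Stieltjes function

**AMS subject classifications.** 90C25, 90C20, 65K05

## 1 Introduction

This paper concerns the 2-block problem

$$\min_{x\in\mathcal X,\ y\in\mathcal Y}\{p(x)+f(x)+q(y)+g(y)\mid A^*x+B^*y=c\}\tag{1.1}$$

in finite dimensional Euclidean spaces. Here $p,q$ are closed proper convex functions, and $f,g$ are convex and differentiable. We are given a self-adjoint operator $\widehat\Sigma_f\succeq0$ with

$$f(x)\le f(x')+\langle\nabla f(x'),x-x'\rangle+\tfrac12\|x-x'\|^2_{\widehat\Sigma_f}\qquad\forall x,x',$$

and an operator $\widehat\Sigma_g$ with the same property for $g$. The Majorized iPADMM of Li, Sun and Toh [10] is the iteration

$$\begin{aligned}
x^{k+1}&=\arg\min_x\ p(x)+\langle\nabla f(x^k)+Az^k,x\rangle+\tfrac\sigma2\|A^*x+B^*y^k-c\|^2+\tfrac12\|x-x^k\|^2_{\widehat\Sigma_f+S},\\
y^{k+1}&=\arg\min_y\ q(y)+\langle\nabla g(y^k)+Bz^k,y\rangle+\tfrac\sigma2\|A^*x^{k+1}+B^*y-c\|^2+\tfrac12\|y-y^k\|^2_{\widehat\Sigma_g+T},\\
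z^{k+1}&=z^k+\tau\sigma(A^*x^{k+1}+B^*y^{k+1}-c).
\end{aligned}\tag{1.2}$$

The semi-proximal ADMM [3] requires $S,T\succeq0$, whereas [10] allows both operators to be indefinite. The case for doing so is numerical. On the quadratic test problems of [10], the indefinite method takes as few as 51.5% of the iterations of the semi-proximal one, but never fewer than half.

Later work has mostly enlarged the range of parameters or established rates. Zhang, Wu and Zhang [15] proved convergence for $S\succeq-\frac12\widehat\Sigma_f$ and $T\succeq-\frac12\widehat\Sigma_g$ under definiteness conditions on the subproblems. They also extended the linear rate of Han, Sun and Zhang [5] under an error bound. Optimal linearization constants appear in [7, 11], and Zhang, Liu and Zhang [14] recently combined indefinite terms with Halpern acceleration. The effect of the penalty parameter has been quantified for certain quadratic problems [4], and in the worst case over smooth strongly convex problems [12].

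Upper bounds for two methods do not tell us how they compare on the same problem. An error bound with modulus $\kappa$ guarantees that the error halves in $O(\kappa^2)$ iterations, while the true number may be of order $\kappa$. Both orders can occur on one problem, with subproblem operators within a factor of two of each other (Example 4.2). So the existing theory leaves the following question open:

*Can the indefinite terms of [10] be faster, by an unbounded factor, than anything semidefinite terms achieve on the same problem?*

We prove that, as measured by the time needed to halve the error, they cannot. Theorem 4.1 covers all convex problems with a KKT point and all parameters of [10, Theorem 4.1(b)] and of [15]. It also bounds the sensitivity of the classical ADMM to $\sigma$ on each such problem. To our knowledge, neither comparison was known. We do not compute the constant in this theorem, and it does not cover the conditional criterion in [10, Theorem 4.1(a)]. Theorem 5.1 gives the sharp constant in a narrower, mean-square setting, which includes the local form of the test problem of [10].

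Several ideas are borrowed. Comparing two evolutions through the energy that one of them dissipates is due to Haraux [6], for linear damped systems. Descent of the augmented Lagrangian is a standard tool; see [8]. The criterion of Section 5 comes from damping optimization [13], and its representation is modelled on the Stieltjes formula for effective diffusivity [1].

Section 2 collects preliminaries. Section 3 constructs the twin and estimates the distance between two runs. Sections 4 and 5 prove the two theorems, and Section 6 returns to the experiments of [10].

**Notation.**
- We write $u=(x,y)$, $w=(u,z)$, $\Delta w^k=w^{k+1}-w^k$ and $\|x\|_M^2=\langle x,Mx\rangle$.
- $X\lesssim Y$ means $X\le CY$, where $C$ depends only on the scalars $\tau$ and $\alpha$ of Definition 2.1.
- Results of [10] are numbered as in its arXiv version.

## 2 Preliminaries

**Assumption 2.1.** The set $\mathcal W^*$ of KKT points of (1.1) is nonempty.

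As a set of saddle points, $\mathcal W^*$ is the product of a closed convex set of solutions and a closed convex set of multipliers.

Put $\Sigma=\mathrm{Diag}(\widehat\Sigma_f,\widehat\Sigma_g)$ and $H=\mathrm{Diag}(H_x,H_y)=\Sigma+\mathrm{Diag}(S,T)$. The method (1.2) is determined by $\Pi=(\sigma,\tau,H)$. Its subproblem operators are

$$\mathcal P=H_x+\sigma AA^*,\qquad \mathcal Q=H_y+\sigma BB^*.$$

For $t>0$ we write $t\Pi=(t\sigma,\tau,tH)$.

**Definition 2.1.** Let $\sigma,\tau>0$, $\alpha\in(0,1]$ and $\beta=(1-\alpha)/2$. We call $\Pi$ *$\alpha$-admissible* if $\mathcal P\succ0$, $\mathcal Q\succ0$, $H\succeq0$, and

$$\alpha\min(1+\tau,1+\tau^{-1})>\tau,\qquad \bar H:=\mathrm{Diag}(H_x+\beta\sigma AA^*,H_y)\succeq\tfrac12\Sigma .$$

We call $\Pi$ *semi-proximal* if it is $1$-admissible and $H\succeq\Sigma$.

For $\alpha=1$ the condition on $\tau$ reads $\tau<(1+\sqrt5)/2$. The hypotheses of [10, Theorem 4.1(b)] imply $\alpha$-admissibility, and those of [15] imply $1$-admissibility.

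We measure distances in the norm

$$\|w\|_\Pi^2=\|x\|_{\mathcal P}^2+\|y\|^2_{\mathcal Q}+(\tau\sigma)^{-1}\|z\|^2 .$$

Starting points always satisfy $x^0\in\operatorname{dom}p$ and $y^0\in\operatorname{dom}q$.

**Definition 2.2.** For a fixed problem, $N(\Pi;R,\varepsilon)\in\{1,2,\dots,\infty\}$ is the least $N$ such that

$$\operatorname{dist}_\Pi(w^0,\mathcal W^*)\le R\quad\Longrightarrow\quad\operatorname{dist}_\Pi(w^k,\mathcal W^*)\le\varepsilon\quad\forall k\ge N.$$

The *halving time* at radius $R$ is $h(\Pi;R)=N(\Pi;R,R/2)$.

To *center* the problem at $\bar w\in\mathcal W^*$, translate $\bar w$ to the origin. Then subtract from $p+q$ and from $f+g$ the affine minorants given by the KKT system. This yields $c=0$ and two convex functions $F,G\ge0$, separable in $x$ and $y$, with $F(0)=G(0)=0$. The smooth function $G$ has majorant $\Sigma$.

Bound $G(u+d)$ from above at $u$ and from below at $v$, and optimize over $d$. This shows that $\nabla G(u)=\Sigma^{1/2}\gamma(u)$ for a unique $\gamma(u)\in\operatorname{Range}\Sigma$, and that

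$$G(u)\ge G(v)+\langle\nabla G(v),u-v\rangle+\tfrac12\|\gamma(u)-\gamma(v)\|^2 .\tag{2.1}$$

In particular,

$$\begin{gathered}\langle\nabla G(u)-\nabla G(v),u-v\rangle\ge\|\gamma(u)-\gamma(v)\|^2,\\ G(u)\ge\tfrac12\|\gamma(u)\|^2,\qquad \|\gamma(u)\|^2\le\langle\nabla G(u),u\rangle\le\|u\|_\Sigma^2 .\end{gathered}\tag{2.2}$$

Let $r^k=A^*x^k+B^*y^k$. A *trajectory of $\Pi$ with input* $e^k=(e_x^k,e_y^k)$ is a solution of the linear recursion

$$\begin{aligned}
&H_x\Delta x^k+A\big(z^k+\sigma(r^{k+1}-B^*\Delta y^k)\big)+e_x^k=0,\\
&H_y\Delta y^k+B(z^k+\sigma r^{k+1})+e_y^k=0,\qquad \Delta z^k=\tau\sigma r^{k+1}.
\end{aligned}\tag{2.3}$$

The centered iterates of (1.2) form the trajectory with

$$e^k=\xi^{k+1}+\eta^k,\qquad \xi^{k+1}\in\partial F(u^{k+1}),\qquad\eta^k=\nabla G(u^k)=\Sigma^{1/2}\gamma^k .$$

We call this a *run of $\Pi$ on $(F,G)$*. For any trajectory define

$$\begin{aligned}
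\phi(w)&=\|u\|_H^2+\sigma\|B^*y\|^2+(\tau\sigma)^{-1}\|z\|^2,\\
\Lambda_k&=(1-\tau)\sigma\|r^{k+1}\|^2+\sigma\|r^{k+1}-B^*\Delta y^k\|^2-\beta\sigma\|A^*\Delta x^k\|^2,\\
s_k^2&=\sigma\big(\|r^k\|^2+\|r^{k+1}\|^2+\|B^*\Delta y^k\|^2\big).
\end{aligned}$$

Note that

$$\phi(w)\le\|w\|_\Pi^2\le3\phi(w)+2\sigma\|A^*x+B^*y\|^2.\tag{2.4}$$

The next lemma rearranges estimates from [10, Section 3].

**Lemma 2.1.** *Let $\Pi$ be $\alpha$-admissible. Every trajectory satisfies, for $k\ge0$,*

$$\phi(w^k)-\phi(w^{k+1})=2\langle e^k,u^{k+1}\rangle+\|\Delta u^k\|_{\bar H}^2+\Lambda_k,\tag{2.5}$$

$$\Lambda_k\ge(1-\tau)\sigma\|r^{k+1}\|^2-\sigma\|r^k\|^2 .\tag{2.6}$$

*There are $c_1,c_2>0$, depending only on $\tau$ and $\alpha$, such that every run satisfies, for $k\ge1$,*

$$\Lambda_k\ge\mu_{k+1}-\mu_k+c_2s_k^2,\qquad \mu_k:=c_1\sigma\|r^k\|^2+\alpha\|\Delta y^{k-1}\|_{H_y}^2 .\tag{2.7}$$

*Proof.* For (2.5), pair the first two equations of (2.3) with $2x^{k+1}$ and $2y^{k+1}$. Add them and substitute $A^*x^{k+1}=r^{k+1}-B^*y^{k+1}$. Next,

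$$\|r^{k+1}-B^*\Delta y^k\|^2=\|r^k+A^*\Delta x^k\|^2\ge\tfrac12\|A^*\Delta x^k\|^2-\|r^k\|^2,\tag{2.8}$$

which gives (2.6).

Let $m=\min(\tau,\tau^{-1})$. When $H_y\succeq\frac12\widehat\Sigma_g$ and $k\ge1$, [10, Lemma 3.3] states that the sum of the first two terms of $\Lambda_k$ is at least

$$(1-m)\sigma(\|r^{k+1}\|^2-\|r^k\|^2)+\|\Delta y^k\|_{H_y}^2-\|\Delta y^{k-1}\|^2_{H_y}+(1+m-\tau)\sigma\big(\|r^{k+1}\|^2+\tau\|B^*\Delta y^k\|^2\big).$$

Add $\alpha$ times this bound to $1-\alpha$ times the bound supplied by (2.8). With $\nu=\alpha(1+m)-\tau>0$, we obtain (2.7) for $c_1=1-\alpha m+\nu/2$ and $c_2=\min\{\nu/2,\ \alpha\tau(1+m-\tau)\}$. ∎

## 3 The semi-proximal twin

For an $\alpha$-admissible $\Pi$, define

$$\Pi^\flat=\Big((1-\beta)\sigma,\ \frac{\tau}{1-\beta},\ \bar H\Big),\qquad\Pi^+=2\Pi^\flat .$$

> **The twin of the Majorized iPADMM.** Apply (1.2) with the parameters $\Pi^+$, that is, with
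> $$\sigma^+=(1+\alpha)\sigma,\quad \tau^+=\frac{2\tau}{1+\alpha},\quad S^+=\widehat\Sigma_f+2S+(1-\alpha)\sigma AA^*,\quad T^+=\widehat\Sigma_g+2T .$$

Its subproblem operators are $2\mathcal P$ and $2\mathcal Q-(1-\alpha)\sigma BB^*\succeq\mathcal Q$. The second is a multiple of $\mathcal Q$ if $\alpha=1$, or if $H_y=0$ as in the experiments of [10]. In these cases the twin solves subproblems of exactly the original form.

**Lemma 3.1.** *The twin is semi-proximal, and $\frac12\|w\|_\Pi^2\le\|w\|^2_{\Pi^\flat}\le\|w\|_\Pi^2$.*

*Proof.* We have $2\bar H\succeq\Sigma$. Since $\alpha>\tau^2/(1+\tau)$,

$$\tau^+<\frac{2(\tau+\tau^2)}{1+\tau+\tau^2}.$$

The right side increases with $\tau$ and equals $(1+\sqrt5)/2$ at $\tau=(1+\sqrt5)/2$. Finally, passing from $\Pi$ to $\Pi^\flat$ preserves $\mathcal P$ and $\tau\sigma$, and replaces $\mathcal Q$ by an operator between $\frac12\mathcal Q$ and $\mathcal Q$. ∎

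We next estimate a single run. When $\bar H$ is close to $\frac12\Sigma$, the gradients can alternate in sign for a very long time, so $\sum_k\|\gamma^k\|^2$ has no uniform bound. Part (b) below provides a substitute.

**Lemma 3.2.** *Consider a run of an $\alpha$-admissible $\Pi$, and let $\Psi_k=\phi(w^k)+\mu_k$ for $k\ge1$.*

*(a) $\Psi_k$ is nonincreasing, $\|w^k\|_\Pi^2\lesssim\Psi_k\lesssim\|w^0\|^2_\Pi$, and $\sum_{k\ge0}s_k^2\lesssim\|w^0\|_\Pi^2$.*

*(b) $\sum_{k\ge0}\|\gamma^k+\gamma^{k+1}\|^2\lesssim\|w^0\|^2_\Pi$ and $\sup_k\|\gamma^k\|^2\lesssim\|w^0\|_\Pi^2$.*

*(c) If $\Pi$ is semi-proximal and $\alpha=1$, then for $k\ge1$,*

$$d_k:=\langle\xi^{k+1},u^{k+1}\rangle+\langle\eta^k,u^k\rangle+\|\Delta u^k\|_H^2+s_k^2\ \lesssim\ \Psi_k-\Psi_{k+1}.$$

*Proof.* Put $J_k=2\langle e^k,u^{k+1}\rangle+\|\Delta u^k\|^2_{\bar H}$ and $\omega^k=\Sigma^{1/2}\Delta u^k$. By (2.2) and $\bar H\succeq\frac12\Sigma$,

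$$J_k\ge2\langle\xi^{k+1},u^{k+1}\rangle+\tfrac12\|2\gamma^k+\omega^k\|^2\ge0.\tag{3.1}$$

(a) At $k=0$, (2.5), (2.6) and $z^1=z^0+\tau\sigma r^1$ give

$$\|u^1\|_H^2+\sigma\|B^*y^1\|^2+\sigma\|r^1\|^2+2\langle z^0,r^1\rangle+J_0\le\phi(w^0)+\sigma\|r^0\|^2 .$$

Since $2\langle z^0,r^1\rangle\ge-\frac\sigma2\|r^1\|^2-2\tau\phi(w^0)$, it follows that $\Psi_1+s_0^2+J_0\lesssim\|w^0\|_\Pi^2$. For $k\ge1$, (2.5) and (2.7) give

$$\Psi_k-\Psi_{k+1}\ge J_k+c_2s_k^2 .\tag{3.2}$$

Together with (2.4), this proves (a). It also shows that $\sum_k J_k\lesssim\|w^0\|_\Pi^2$.

(b) The second claim follows from (a), because $\|\gamma^k\|^2\le\|u^k\|^2_\Sigma\le2\|w^k\|_\Pi^2$. For the first, let

$$W_k=F(u^k)+G(u^k)+\langle z^k,r^k\rangle+\tfrac\sigma2\|r^k\|^2 .$$

Pairing (2.3) with $\Delta x^k$ and $\Delta y^k$ yields

$$\langle e^k,\Delta u^k\rangle+\langle z^k,\Delta r^k\rangle+\|\Delta u^k\|_H^2+\tfrac\sigma2\big(\|r^{k+1}\|^2-\|r^k\|^2+\|A^*\Delta x^k\|^2+\|B^*\Delta y^k\|^2\big)=0 .$$

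By convexity and (2.1),

$$\langle e^k,\Delta u^k\rangle\ge(F+G)(u^{k+1})-(F+G)(u^k)+\tfrac12\|\Delta\gamma^k\|^2-\langle\Delta\gamma^k,\omega^k\rangle .$$

Also $\|\Delta u^k\|_H^2+\frac\sigma2\|A^*\Delta x^k\|^2\ge\frac12\|\omega^k\|^2$. Hence

$$\tfrac12\|\omega^k-\Delta\gamma^k\|^2\le W_k-W_{k+1}+\tau\sigma\|r^{k+1}\|^2 .$$

We have $-W_k\le\|z^k\|^2/(2\sigma)\lesssim\|w^0\|_\Pi^2$. We also have $W_1\lesssim\|w^0\|_\Pi^2$, since $F(u^1)\le J_0$ and $G(u^1)\le\frac12\|u^1\|_\Sigma^2$. Therefore $\sum_{k\ge1}\|\omega^k-\Delta\gamma^k\|^2\lesssim\|w^0\|^2_\Pi$. Now use (3.1) and

$$\gamma^k+\gamma^{k+1}=(2\gamma^k+\omega^k)-(\omega^k-\Delta\gamma^k).$$

The term $k=0$ is covered by the second claim.

(c) Using $2\langle\gamma^k,\omega^k\rangle\ge-\frac32\|\gamma^k\|^2-\frac23\|\omega^k\|^2$, (2.2) and $H\succeq\Sigma$, we get

$$J_k\ge2\langle\xi^{k+1},u^{k+1}\rangle+\tfrac12\langle\eta^k,u^k\rangle+\tfrac13\|\Delta u^k\|_H^2 .$$

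Substitute this into (3.2). ∎

A scaling of the parameters can be transferred to the objective in two ways. Let $b\ge1$, and let $(u^k,z^k)$ be a run of $b\Pi$ on $(F,G)$. By (2.3),

$$\begin{aligned}&(u^k,z^k/b)\ \text{ is a run of $\Pi$ on }(F/b,\,G/b),\\ &(bu^k,z^k)\ \text{ is a run of $\Pi$ on }\big(bF(\cdot/b),\,bG(\cdot/b)\big).\end{aligned}\tag{3.3}$$

In both cases the new smooth function has majorant $\Sigma/b$.

Accordingly, we compare a *rival* run $w^k$ with a *reference* run $w'^k$ in two situations. In each, $\Pi$ is $\alpha$-admissible for $(F,G)$.

- **Case I.** The rival is a run of $\Pi$ on $(F,G)$. The reference is a run of $\Pi^\flat$ on $(F/b,G/b)$.
- **Case II.** Here $\alpha=1$, so that $\Pi^\flat=\Pi$. The rival is a run of $\Pi$ on $(bF(\cdot/b),bG(\cdot/b))$. The reference is a run of $\Pi$ on $(F,G)$.

From now on, $d_k$ is the quantity of Lemma 3.2(c) for the reference run, formed with its own parameters and objective. The following proposition says that the rival stays close to the reference for as long as the reference dissipates little.

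**Proposition 3.1.** *In either case, suppose that $w^0=w'^0$ and $\|w'^k\|_\Pi^2\le E$ for all $k\ge0$. Let $K\ge1$, and suppose that $D:=b\sum_{k=0}^Kd_k\le E$. Then, with a constant independent of $K$ and $b$,*

$$\phi(w^K-w'^{K+1})\lesssim\sqrt{DE}.$$

*Proof.* For $j\in\{0,1\}$ let $\delta^k=w^k-w'^{k+j}$. We use both shifts in order to cancel the alternating part of the gradients.

**Step 1: the nonlinear terms.** Let $e^k$ and $e'^k$ be the inputs of the two runs in their own recursions. Primes on $\xi,\eta,\gamma$ refer to the unscaled functions $F,G$ at the reference points. Set $\vartheta=1-1/b$ in Case I and $\vartheta=0$ in Case II. We claim that

$$2\langle e^k-e'^{k+j},\delta_u^{k+1}\rangle+\|\Delta\delta_u^k\|^2_{\bar H}\ge-2b\,d_{k+j}-2\vartheta\langle\gamma^k,\gamma'^{k+j}\rangle .\tag{3.4}$$

We omit indices. Subgradients of $F$ are taken at the new points, and gradients of $G$ at the old points.

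In Case I put $a=1/b$, so that $e'=a(\xi'+\eta')$. Since $F\ge0$ and $F(0)=0$,

$$\langle\xi-a\xi',u-u'\rangle=a\langle\xi-\xi',u-u'\rangle+(1-a)\langle\xi,u-u'\rangle\ge-F(u')\ge-\langle\xi',u'\rangle .$$

The same splitting, combined with (2.1) and (2.2), gives

$$\langle\eta-a\eta',u-u'\rangle\ge\tfrac{1+a}2\|\gamma-\gamma'\|^2+\tfrac{1-a}2\|\gamma\|^2-\langle\eta',u'\rangle .$$

Since $\bar H\succeq\frac12\Sigma$,

$$\langle\eta-a\eta',\Delta\delta_u\rangle+\tfrac12\|\Delta\delta_u\|_{\bar H}^2\ge-\|\gamma-a\gamma'\|^2 .\tag{3.5}$$

The terms in $\gamma,\gamma'$ add up to $-(1-a)\langle\gamma,\gamma'\rangle+(\frac{1+a}2-a^2)\|\gamma'\|^2$, and the last coefficient is nonnegative. As $\langle\xi',u'\rangle+\langle\eta',u'\rangle\le b\,d_{k+j}$, we obtain (3.4).

In Case II write $u=bv$, so that $\xi\in\partial F(v)$. From $\langle\xi,v\rangle\ge F(v)\ge\langle\xi',v-u'\rangle$ we get

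$$\langle\xi-\xi',u-u'\rangle=\langle\xi-\xi',v-u'\rangle+(b-1)\langle\xi-\xi',v\rangle\ge-(b-1)\langle\xi',u'\rangle .$$

The same bound holds for $G$, with the additional term $\|\gamma(v)-\gamma'\|^2$ on the right. This term cancels the right side of (3.5), taken with $a=1$ and $\gamma=\gamma(v)$. So (3.4) holds again.

**Step 2: the recursion for the difference.** By the definition of $\Pi^\flat$, the reference is a trajectory of $\Pi$ with input $e'^k-\beta\sigma(Ar'^k,Br'^{k+1})$. Thus $\delta$ is also a trajectory of $\Pi$. From (2.5) and (3.4),

$$\phi(\delta^{k+1})-\phi(\delta^k)+\Lambda_k(\delta)\le2b\,d_{k+j}+2\vartheta\langle\gamma^k,\gamma'^{k+j}\rangle-2\chi_k,\tag{3.6}$$

where

$$\chi_k=\beta\sigma\Big[\langle r'^{k+j},A^*\delta_x^{k+1}+B^*\delta_y^k\rangle+\langle r'^{k+j+1},B^*\delta^{k+1}_y\rangle-\langle r'^{k+j},B^*\delta_y^k\rangle\Big].$$

Lemma 3.2(a) gives $\sum_k s_k^2\lesssim E$ and $\|\delta^k\|_\Pi^2\lesssim E$. Also $\sum_{k\le K}s_k'^2\lesssim D$. The first term of $\chi_k$ has absolute value $\lesssim s'_{k+j}(s_k+s'_{k+j})$, and the other two telescope. Hence

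$$\Big|\sum_{k<n}\chi_k\Big|\lesssim\sqrt{DE}\qquad(1\le n\le K).\tag{3.7}$$

**Step 3: the terms $\Lambda_k$.** Take $k=j=0$ in (3.6). Then $\delta^0=0$ and $\delta_z^1=\tau\sigma(r^1-r'^1)$. In Case I we also have $\langle\gamma^0,\gamma'^0\rangle=\|\gamma'^0\|^2\le bd_0$. So (2.6) and (3.7) give

$$\|y^1-y'^1\|_{H_y}^2+\sigma\|r^1-r'^1\|^2\lesssim\sqrt{DE}.$$

It follows that the rival satisfies $\mu_1+\sigma\|r^0\|^2+\sigma\|r^1\|^2\lesssim\sqrt{DE}$. By (2.6) at $k=0$ and (2.7) at $k\ge1$,

$$-\sum_{k<K}\Lambda_k(w)\lesssim\sqrt{DE}.$$

Since $A^*\Delta x^k=\Delta r^k-B^*\Delta y^k$, the expression $\Lambda_k$ is a quadratic form in the three vectors that make up $s_k$. Therefore $|\Lambda_k(\delta)-\Lambda_k(w)|\lesssim s'_{k+j}(s_k+s'_{k+j})$, and

$$-\sum_{k<K}\Lambda_k(\delta)\lesssim\sqrt{DE}.\tag{3.8}$$

**Step 4: summation.** Sum (3.6) over $0\le k<K$ and $j\in\{0,1\}$. The initial values of $\phi(\delta)$ are $0$ and $\phi(\Delta w'^0)\lesssim D$. In view of (3.7) and (3.8), it remains to bound, in Case I,

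$$\sum_{k<K}\langle\gamma^k,\gamma'^k+\gamma'^{k+1}\rangle=\langle\gamma^0,\gamma'^0\rangle+\sum_{k=1}^{K-1}\langle\gamma^{k-1}+\gamma^k,\gamma'^k\rangle+\langle\gamma^{K-1},\gamma'^K\rangle .$$

By (2.2), $\sum_{k\le K}\|\gamma'^k\|^2\le D$. Lemma 3.2(b) and the Cauchy–Schwarz inequality show that this sum is $\lesssim\sqrt{DE}$. ∎

## 4 Comparison analysis

### 4.1 The global comparison

**Theorem 4.1.** *Suppose that Assumption 2.1 holds, and let $R>0$.*

*(a) If $\Pi$ is $\alpha$-admissible, then its twin satisfies*

$$h(\Pi^+;R)\le C\sup\{h(\Pi;R'):\ R/C\le R'\le CR\},$$

*where $C$ depends only on $\tau$ and $\alpha$.*

*(b) If $\Pi$ and $t\Pi$ are both semi-proximal and $b=\max(t,1/t)$, then*

$$h(\Pi;R)\le Cb\,\sup\{h(t\Pi;R'):\ R/C\le\sqrt b\,R'\le CR\},$$

*where $C$ depends only on $\tau$.*

*Proof.* The method on the left is the reference, and the method on the right is the rival. By (3.3):

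- part (a) is Case I with $b=2$;
- part (b) with $t\le1$ is Case I with $\alpha=1$, after renaming $t\Pi$ as $\Pi$;
- part (b) with $t>1$ is Case II.

We work in the scaled variables of (3.3). The reference is then a run of $\Pi^\flat$ that is semi-proximal for its own objective. Let $\bar R$ be the value of $R$ in these variables, so $\bar R=R/\sqrt b$ in Case I and $\bar R=R$ in Case II. In both cases the scaled radius $\bar R$ corresponds to the radius $R/\sqrt b$ for the rival.

Let $\bar h$ be the supremum of the rival's halving times over scaled radii in $[\bar R/C_0,C_0\bar R]$, where $C_0$ is fixed below. We may assume $\bar h<\infty$.

We need one fact about the KKT sets. After centering, write $\mathcal W^*=U\times Z$, where $U$ and $Z$ are convex and contain $0$. In Case I, the rival and the reference have KKT sets $U\times Z$ and $U\times(Z/b)$. In Case II, they have $(bU)\times Z$ and $U\times Z$. In both cases,

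$$v\text{ is a KKT point for the rival}\ \Longrightarrow\ v/b\text{ is one for the reference.}\tag{4.1}$$

Take a reference run that starts within distance $\bar R$ of its KKT set. With $\phi^\flat$ and $\mu'_k$ formed for $\Pi^\flat$, put

$$\Psi_k(v)=\phi^\flat(w'^k-v)+\mu_k' .$$

Let $\psi_k$ be the minimum of $\Psi_k$ over the reference's KKT set. We apply Lemma 3.2(a) with each KKT point as center. It shows that the minimum is attained, that $\psi_k$ is nonincreasing, and that $\psi_1\lesssim\bar R^2$. It also gives a constant $c_3>0$ such that $\psi_k\le c_3\bar R^2$ forces the distance to be at most $\bar R/2$.

Suppose that $\psi_m>c_3\bar R^2$ for some $m\ge1$, and center at a minimizer of $\Psi_m$. By Lemmas 3.1 and 3.2(a), there is a constant $C_1$ with

$$\|w'^k\|^2_\Pi\le E:=C_1\psi_m\qquad(k\ge m).$$

Start the rival at $w^0=w'^m$ and let $K=n\bar h$, where the integer $n$ is fixed below. Since $E$ is comparable to $\bar R^2$, we can choose $C_0$, depending on $n$, so that the radii $2^{-i}\sqrt E$ with $0\le i<n$ lie in $[\bar R/C_0,C_0\bar R]$. After $n$ halvings, the rival has a KKT point $v$ with

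$$\|w^K-v\|_\Pi^2\le4^{-n}E .$$

Put $l=m+K+1$ and $D=b\sum_{k=m}^{m+K}d_k$, and let $\epsilon\in(0,1)$.

Suppose first that $D\le\epsilon^2E$. Proposition 3.1 gives $\phi(w^K-w'^l)\lesssim\epsilon E$. The point $v$ is feasible, and $\sigma\|r'^l\|^2+\mu'_l\lesssim D$. By (2.4) and Lemma 3.1,

$$\Psi_l(v)\lesssim\phi(w'^l-v)+D\lesssim(\epsilon+4^{-n})\psi_m .$$

Fix $\epsilon$ and $n$, depending only on $\tau$ and $\alpha$, so that this gives $\Psi_l(v)\le\psi_m/2$. By (4.1) and the convexity of $\Psi_l$,

$$\psi_l\le\Psi_l(v/b)\le(1-1/b)\Psi_l(0)+\Psi_l(v)/b\le\Big(1-\frac1{2b}\Big)\psi_m .$$

Suppose instead that $D>\epsilon^2E$. Then Lemma 3.2(c) gives

$$\psi_m-\psi_l\ge\Psi_m(0)-\Psi_l(0)\gtrsim D/b\gtrsim\psi_m/b .$$

In either event $\psi_{m+K+1}\le(1-c_4/b)\psi_m$ for a constant $c_4>0$. After $O(b)$ blocks of $n\bar h+1$ iterations we therefore have $\psi_k\le c_3\bar R^2$, and this persists. Hence the halving time of the reference is $\lesssim b\bar h$. ∎

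**Remark 1.** Summing halving times gives, for $0<\varepsilon<R$,

$$N(\Pi^+;R,\varepsilon)\le C\sum_{i=1}^{\lceil\log_2(R/\varepsilon)\rceil}N\big(\Pi;CR,2^{-i}R/C\big).\tag{4.2}$$

Thus a sublinear bound $N(\Pi;CR,\varepsilon)\le M\varepsilon^{-\theta}$, valid for $\varepsilon<R$ with some $\theta>0$, passes to the twin. The constant $M$ is multiplied by a factor depending only on $\tau$, $\alpha$ and $\theta$.

**Remark 2.** For the classical ADMM we have $\Sigma=H=0$, and $t\Pi$ is the same method with penalty $t\sigma$. Define the local halving time as $\limsup_{R\downarrow0}h(\Pi;R)$. Part (b) shows that the best penalty among the powers of two gives a local halving time within a factor $C(\tau)$ of the best penalty overall. This holds on every problem satisfying Assumption 2.1 with $AA^*\succ0$ and $BB^*\succ0$.

### 4.2 Two examples

**Example 4.1.** Let $f(x)=\epsilon x^2/2$, $\widehat\Sigma_f=1$, $S=-\frac12$ and $\alpha=1$, with all other data absent. The method multiplies $x$ by $1-2\epsilon$, and its twin multiplies $x$ by $1-\epsilon$. Letting $\epsilon\downarrow0$ shows that $C\ge2$ in Theorem 4.1(a). Taking $\epsilon=\frac12$ shows that the logarithmic number of terms in (4.2) is needed. Comparing $H=1$ with $H=b$ shows that the order $b$ in Theorem 4.1(b) is sharp.

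**Example 4.2.** An arbitrary semi-proximal method of comparable size cannot replace the twin. Let $\mathcal X=\mathbb R^2$, let $B$ be vacuous, and take

$$p=0,\quad f(x)=\tfrac\epsilon2(x_1-x_2)^2,\quad\widehat\Sigma_f=I,\quad A=\epsilon I,\quad c=0,\quad\sigma=\tau=1 .$$

For $S=0$, the subspace where $x$ and $z$ are multiples of $(1,1)$ is invariant. On it, each step multiplies the Euclidean norm by $(1+\epsilon^2)^{-1/2}$. So the halving time is at least of order $\epsilon^{-2}$.

For $S=\mathrm{Diag}(0,-\frac12)$, the iteration matrix is $I+\epsilon\mathcal L+O(\epsilon^2)$. The eigenvalues $\lambda$ of $\mathcal L$ solve

$$(\lambda^2H+\lambda vv^*+I)x=0,\qquad x\ne0,\qquad v=(1,-1).$$

Since $(1,1)$ is not an eigenvector of $H=\mathrm{Diag}(1,\frac12)$, we have $v^*x\neq0$. Pairing with $x$ gives a quadratic in $\lambda$ with positive coefficients, so $\operatorname{Re}\lambda<0$. The halving time is therefore $O(\epsilon^{-1})$.

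This unbounded gain comes from the shape of $S$ and not from its sign: by Theorem 4.1, the twin achieves it too.

## 5 The analysis of the mean iteration count

The experiments of [10] use $S=\rho I-\widehat\Sigma_f-\sigma AA^*$ and compare different weights $\rho$. We now study this comparison, with $\sigma,\tau>0$ fixed, for

$$\min\{\tfrac12\langle x,Qx\rangle+\langle \ell,x\rangle\mid A^*x=c\},\qquad Q\succeq0 .\tag{5.1}$$

We assume that the KKT point is unique. Equivalently, $A$ is injective and $M:=Q+\sigma AA^*\succ0$. The matrices $Q$ and $AA^*$ need not commute, so the problem does not split into scalar modes.

Center the problem, and put $t=1/\rho$, $L=\sqrt{\tau\sigma}A$ and $\zeta=z/\sqrt{\tau\sigma}$. Beginning with a multiplier step, the method reads

$$\zeta^k=\zeta^{k-1}+L^*x^k,\qquad x^{k+1}=x^k-t(Mx^k+L\zeta^k)\qquad(k\ge0).\tag{5.2}$$

Fix weights $\Omega_x,\Omega_z\succeq0$ with $\|\Omega_x\|_F^2+\|\Omega_z\|_F^2=1$. Let the initial errors $x^0$ and $\zeta^{-1}$ be uncorrelated random vectors with mean zero and covariances $t\Omega_x$ and $\Omega_z$. Then $\mathbb E(\rho\|x^0\|^2_{\Omega_x}+\|\zeta^{-1}\|^2_{\Omega_z})=1$. The *mean iteration count* is the area under the normalized error curve,

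$$\Theta(\rho)=\sum_{k\ge0}\mathbb E\big(\rho\|x^k\|_{\Omega_x}^2+\|\zeta^k\|_{\Omega_z}^2\big).$$

If both weights are the same multiple of the identity, the start is isotropic for $\|\cdot\|_\Pi$ and the error is measured in that norm. If $\Omega_z=0$ and $\Omega_x$ is a multiple of the identity, then $\Theta=\sum_k\mathbb E\|x^k\|^2/\mathbb E\|x^0\|^2$, so $\rho$ does not enter the normalization.

**Theorem 5.1.** *Let $\rho_*=\lambda_{\max}\big(\frac12Q+\frac{2+\tau}4\sigma AA^*\big)$. There are finitely many numbers $a_i\ge0$ and $\lambda_i\le\rho_*$, independent of $\rho$, such that*

$$\Theta(\rho)=\rho\Big(a_0+\sum_{i\ge1}\frac{a_i}{\rho-\lambda_i}\Big)\qquad\text{for all }\rho>\rho_* .\tag{5.3}$$

*Consequently, whenever $\rho_*<\rho<\rho'$,*

$$\frac\rho{\rho'}\le\frac{\Theta(\rho)}{\Theta(\rho')}\le\frac{1-\rho_*/\rho'}{1-\rho_*/\rho}.\tag{5.4}$$

*The lower bound cannot be improved.*

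*Proof.* **Stability.** The number $1$ is not an eigenvalue of (5.2), because the KKT point is unique. Any other eigenvalue $\lambda$ satisfies

$$\big((\lambda-1)^2I+t(\lambda-1)M+t\lambda LL^*\big)x=0$$

for some complex unit vector $x$. Hence $\lambda^2-(2-m-n)\lambda+1-m=0$, where $m=tx^*Mx>0$ and $n=t\|L^*x\|^2\ge0$. For $\rho>\rho_*$ we have $2m+n<4$. If $n>0$, the Schur–Cohn test gives $|\lambda|<1$. If $n=0$, then $\lambda=1-m\in(-1,1)$.

For $0<t<1/\rho_*$, the following matrices are therefore well defined:

$$X=\sum_{k\ge0}\mathbb E\,x^k(x^k)^*,\quad Y=\sum_{k\ge0}\mathbb E\,x^k(\zeta^k)^*,\quad Z=t\sum_{k\ge0}\mathbb E\,\zeta^k(\zeta^k)^*,\quad V=Y-\tfrac12XL.$$

They come from a nonsingular discrete Lyapunov equation with coefficients polynomial in $t$, so they are rational in $t$. With the trace inner product,

$$\Theta(\rho)/\rho=\Phi(t):=\langle\Omega_x,X\rangle+\langle\Omega_z,Z\rangle .$$

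**Three moment equations.** Summing $\mathbb E[\zeta^{k-1}(\zeta^{k-1})^*-\zeta^k(\zeta^k)^*]$ gives

$$\Omega_z=-L^*V-V^*L.\tag{5.5}$$

The first equation of (5.2), with $\mathbb E\,x^0(\zeta^{-1})^*=0$, shows that $\sum_k\mathbb E\,x^{k+1}(\zeta^k)^*=Y-XL$. The second shows that the same sum equals $Y-tMY-LZ$. Thus

$$XL=tMY+LZ.\tag{5.6}$$

Summing $\mathbb E[x^k(x^k)^*-x^{k+1}(x^{k+1})^*]$ gives

$$\Omega_x=MX+XM+LY^*+YL^*-t(MXM+MYL^*+LY^*M)-LZL^* .$$

Eliminating $LZL^*$ by (5.6) and its transpose, with equal weights, we obtain

$$\Omega_x=MX+XM+LV^*+VL^*-tMXM-\tfrac t2(MYL^*+LY^*M).\tag{5.7}$$

**A reciprocity identity.** Let primes refer to a second value $t'$. Insert (5.7) and (5.5) into $\Phi(t')=\langle\Omega_x,X'\rangle+\langle\Omega_z,Z'\rangle$, and use (5.6) at $t'$. The terms $\pm2\langle V,X'L\rangle$ cancel, leaving

$$\Phi(t')=\Big[\langle MX+XM,X'\rangle-t\langle MY,X'L\rangle-t'\langle MY',XL\rangle\Big]-t\langle MXM,X'\rangle+2t'\langle MY,Y'\rangle .$$

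The bracket and the last two inner products are unchanged when $t$ and $t'$ are exchanged. Therefore

$$\Phi(t')-\Phi(t)=(t'-t)\big(\langle MXM,X'\rangle+2\langle MY,Y'\rangle\big).\tag{5.8}$$

**The representation.** By rationality, (5.8) extends to complex arguments, with the inner products extended bilinearly. Taking $t'=\bar t$ gives, away from poles and the real axis,

$$\frac{\operatorname{Im}\Phi(t)}{\operatorname{Im}t}=\|M^{1/2}XM^{1/2}\|_F^2+2\|M^{1/2}Y\|_F^2\ge0 .$$

A real rational function with nonnegative imaginary part in the upper half-plane has the form

$$\Phi(t)=m_{-1}+m_0t+\sum_{i\ge1}\frac{m_i}{t_i-t},$$

where $m_0\ge0$, the $t_i$ are real, and $m_i>0$ for $i\ge1$; see [9].

No $t_i$ lies in $(0,1/\rho_*)$, where $\Phi$ is finite. No $t_i$ equals $0$, since $\Phi\ge0$ on that interval. So $1/t_i\le\rho_*$ for all $i$, and

$$\Phi(1/\rho)=\Phi(0)+\frac{m_0}\rho+\sum_{i\ge1}\frac{m_i/t_i^2}{\rho-1/t_i},\qquad\Phi(0)\ge0 .$$

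This is (5.3). It shows that $\Theta(\rho)/\rho$ is nonincreasing and that $(\rho-\rho_*)\Theta(\rho)/\rho$ is nondecreasing, which is (5.4).

**Sharpness.** Take both weights to be the same multiple of the identity. Append to any instance a decoupled variable with curvature $\epsilon$. Up to normalization, it contributes $1/(1-(1-\epsilon/\rho)^2)\sim\rho/(2\epsilon)$ to $\Theta$. As $\epsilon\downarrow0$, the ratio in (5.4) tends to $\rho/\rho'$. ∎

**Remark 3.** The upper bound in (5.4) gives a precise form to the advice in [10, Remark 1] to prefer proximal terms that allow longer steps. Reducing the weight to $\rho$ can increase the mean iteration count by at most the factor $(1-\rho_*/\rho)^{-1}$. The lower bound says that the gain is never more than proportional.

## 6 The numerical experiments revisited

The test problem of [10] has $p=\varrho\|\cdot\|_1$, $q=\delta_{\mathbb R^m_+}$, $g=0$, $B=I$, $T=0$ and a piecewise quadratic $f$. As usual for such problems [2], the iteration is locally affine under nondegeneracy. Specifically, suppose that:

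- the KKT point is unique, and $f$ is quadratic near $\bar x$;
- $\bar y+\bar z>0$;
- $|(\nabla f(\bar x)+A\bar z)_i|<\varrho$ whenever $\bar x_i=0$.

Let $\mathcal I=\{i:\bar x_i\ne0\}$ and $\mathcal J=\{j:\bar y_j=0\}$. Consider the affine set

$$x_i=0\ \ (i\notin\mathcal I),\qquad y_j=0\ \ (j\in\mathcal J),\qquad z_j=(A^*x+y-c)_j=0\ \ (j\notin\mathcal J).$$

The $x$-step is a soft thresholding, and the $y$-step is a projection onto $\mathbb R_+^m$. By the strict inequalities above, a step taken from this set near the KKT point remains in the set. It acts on $(x_{\mathcal I},z_{\mathcal J})$ exactly as (5.2), with Hessian $(\nabla^2f(\bar x))_{\mathcal I\mathcal I}$ and constraint matrix $(A^*)_{\mathcal J\mathcal I}$. The reduced KKT matrix is nonsingular, since a null vector would produce further KKT points nearby. Theorem 5.1 therefore applies to this local iteration for every weight above its own threshold $\rho_*$.

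The semi-proximal benchmark in [10] is $\rho_s=\lambda_{\max}(\widehat\Sigma_f+\sigma AA^*)$. There $\widehat\Sigma_f=Q+\chi AA^*$, where $Q$ is the Hessian of the quadratic part of $f$ and $\chi$ is the weight of the soft constraint. Tables 1 and 2 of [10] have $\chi=0$. For an indefinite weight $\rho\in(\rho_*,\rho_s)$, the lower bound in (5.4) gives the third column below.

| Table in [10] | Weight $\rho$ | Lower bound on $\Theta(\rho)/\Theta(\rho_s)$ | Smallest ratio reported in [10] |
|---|---|---|---|
| 1 | $1.01\,\lambda_{\max}\big(\frac12Q+\frac{1+\alpha}2\sigma AA^*\big)$ | 50.5% | 52.2% |
| 2 | $\lambda_{\max}\big(\frac12Q+0.561\,\sigma AA^*\big)$ | 50% | 51.5% |
| 3 | $\lambda_{\max}\big(\frac12Q+(0.51\,\sigma+0.25\,\chi)AA^*\big)$ | 25% | 30.1% |

The reported ratios compare the iterations needed by single runs to reach a residual tolerance, so Theorem 5.1 does not bound them directly. All 66 of them nevertheless respect its lower bound, and in Tables 1 and 2 the best come within two percentage points of it.

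## References

[1] M. Avellaneda and A. J. Majda, An integral representation and bounds on the effective diffusivity in passive advection by laminar and turbulent flows, *Comm. Math. Phys.* 138 (1991).

[2] D. Boley, Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs, *SIAM J. Optim.* 23 (2013).

[3] M. Fazel, T. K. Pong, D. Sun and P. Tseng, Hankel matrix rank minimization with applications to system identification and realization, *SIAM J. Matrix Anal. Appl.* 34 (2013).

[4] E. Ghadimi, A. Teixeira, I. Shames and M. Johansson, Optimal parameter selection for the alternating direction method of multipliers (ADMM): quadratic problems, arXiv:1306.2454.

[5] D. Han, D. Sun and L. Zhang, Linear rate convergence of the alternating direction method of multipliers for convex composite programming, *Math. Oper. Res.* 43 (2018).

[6] A. Haraux, Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps, *Portugal. Math.* 46 (1989).

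[7] B. He, F. Ma and X. Yuan, Optimally linearizing the alternating direction method of multipliers for convex programming, *Comput. Optim. Appl.* 75 (2020).

[8] M. Hong and Z.-Q. Luo, On the linear convergence of the alternating direction method of multipliers, *Math. Program.* 162 (2017).

[9] W. F. Donoghue, *Monotone Matrix Functions and Analytic Continuation*, Springer, 1974.

[10] M. Li, D. Sun and K.-C. Toh, A majorized ADMM with indefinite proximal terms for linearly constrained convex composite optimization, *SIAM J. Optim.* 26 (2016), 922–950; arXiv:1412.1911.

[11] Y. Ma, X. Cai, B. Jiang and D. Han, Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM, arXiv:2301.02984.

[12] R. Nishihara, L. Lessard, B. Recht, A. Packard and M. I. Jordan, A general analysis of the convergence of ADMM, arXiv:1502.02009.

[13] K. Veselić, *Damped Oscillations of Linear Systems: A Mathematical Introduction*, Springer, 2011.

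[14] N. Zhang, B. Liu and L. Zhang, Halpern-accelerated majorized ADMM with optimal non-ergodic convergence under degenerate preconditioning, arXiv:2609.38808.

[15] N. Zhang, J. Wu and L. Zhang, A linearly convergent majorized ADMM with indefinite proximal terms for convex composite programming and its applications, arXiv:1706.01698.
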